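# How Far a Strategy Can Improve the Halving Square and Halving Cube Methods

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 Method Description. 3 One-Dimensional Problem. 4 Selection of the Half. 5 Halving Cube Method. 6 Other Separating Hyperplanes. 7 Complexity. 8 The Dual Problems. 9 Conclusion.

Nesterov's Halving Square Method queries a convex function on a separating segment and then discards one half of the square for good. We prove that no strategy for the segments improves its worst-case order $\log^2(1/\varepsilon)$. For the recursive method on the $n$-cube and $\varepsilon\le n^{-Cn}$, the best strategy needs between $(c\log(1/\varepsilon))^n$ and $(C\log(1/\varepsilon))^n$ queries on smooth convex functions. The lower bound allows full gradients, unlimited memory and randomization. In fixed dimension, the order $\log^n(1/\varepsilon)$ is also necessary for deterministic methods that choose their separating hyperplanes freely. If the two halves overlap by a fixed fraction, $O(\log(1/\varepsilon))$ queries suffice in fixed dimension, even for non-smooth Lipschitz functions. For small overlap and large condition number we find the exact order in between.

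## 1 Introduction

The Halving Square Method, due to Nesterov [2], explores a segment through the centre of the current rectangle and keeps one of the two halves. Recursion on separating hyperplanes gives the Halving Cube Method in dimension $n$. The intended application is the dual of a convex problem with few constraints.

The adjustable part of the method is its *strategy*: where to query, when to leave a segment, and which half to keep. Pasechnyuk and Stonyakin [3] solve every one-dimensional problem to a fixed accuracy. The paper [1] introduces the adaptive stop condition **CurGrad**, which is faster in its experiments. It bounds the cost by $O(\log^2(1/\varepsilon))$ evaluations, and by $O(\log^3(1/\varepsilon))$ for dual problems. In dimension $n$, Gladin et al. [4] obtain $O(2^{n^2}\log^n(1/\varepsilon))$. A related nested method of Blanchard, Zhang and Jaillet [5] uses $O((C\log(1/\varepsilon))^n)$ queries.

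All of these are upper bounds. General complexity theory cannot show that they are sharp, because cutting-plane methods need only $O(n\log(1/\varepsilon))$ queries [6]. This leaves open whether a better strategy, perhaps one that reuses all earlier gradients, could remove the extra logarithms.

We show that it cannot, and that the cause is the exact halving. Let $1/\mu$ bound the condition number, let each half extend past the middle by a fraction $\eta$ of the side, and put $\gamma=\max\{\varepsilon,\mu,\eta\}$. For fixed $n$ and $\gamma\le n^{-Cn}$, the best strategy needs

$$\Theta\!\left(\log\frac1\varepsilon\,\log^{n-1}\frac1\gamma\right)$$

queries. For $\eta=0$ both hidden constants are $n$-th powers of absolute constants. The lower bound is proved in Sections 3–5 and a matching strategy is given in Section 7. Section 6 treats deterministic methods with arbitrary hyperplanes. Section 8 shows that $\log^3(1/\varepsilon)$ is sharp for two-dimensional dual problems when each inner solution is charged separately.

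Several ingredients have precedents.

- Hiding one bit at each scale goes back to [6], and the counting argument of Lemma 3.1 also appears in [7].
- Making each outer decision depend on an inner search is the idea of the $\Omega(\log^2 N)$ bound for Tarski fixed points [8].
- Anikin et al. [9] use overlapping boxes to absorb wrong gradient signs.
- Section 7 uses the volume potential of cutting-plane methods.

The main new step is the nested convex construction of Sections 4 and 5. It forces $n$ levels of search although the oracle hides nothing about the function near a query.

## 2 Method Description

We minimize $f$ on $Q=[0,1]^n$, where $n\ge2$. Coordinates are numbered $0,\dots,n-1$ and logarithms are binary. The letters $c,C$ denote positive absolute constants, while $O_n$ may depend on $n$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

Let $\mathcal F_\mu$ be the class of $1$-smooth, $\mu$-strongly convex functions on $\mathbb R^n$ with $|f|\le1$ and $\|\nabla f\|\le1$ on $Q$. An *$\varepsilon$-solution* is a point $x\in Q$ with $f(x)\le\min_Qf+\varepsilon$. Throughout, $0<\varepsilon\le1/4$ and $0\le\mu,\eta\le1/4$.

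**Algorithm 1.** Halving Cube Method with overlap $\eta$, started as HALVE$(Q,-1)$.

```
procedure HALVE(box Π, cut number j)
  if Π is a segment then
    query points of Π until the strategy returns
  else repeat until the strategy returns
    increase j to the next value such that i = j mod n is free in Π
    let [a,b] be the i-th side of Π, and let s = (a+b)/2
    HALVE(Π ∩ {x_i = s}, j)
    replace [a,b] by [a, s+η(b−a)] or by [s−η(b−a), b]
```

A coordinate is *free* if its side has positive length, and $j$ is passed by value. Put $q=1/2+\eta$. In every call, cut $j=kn+i$ splits a longest side, of length $q^k$. The case $n=2$, $\eta=0$ is the Halving Square Method.

A strategy chooses the queries, the halves, the moments of return and the output, which may be any point of $Q$. It has unlimited memory and computing power and may use random bits. It knows $n,\varepsilon,\mu,\eta$, but not $\min_Qf$.

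A query returns $f(x)$ and $\nabla f(x)$. Let $T^*(n,\varepsilon,\mu,\eta)$ be the least worst-case number of queries of a strategy that finds an $\varepsilon$-solution of each $f\in\mathcal F_\mu$ with probability at least $2/3$.

The lower bounds of Sections 5 and 6 are proved for a stronger oracle. It returns the *germ* of $f$ at $x$, that is, $f$ on an arbitrarily small neighbourhood of $x$.

## 3 One-Dimensional Problem

The hard functions are local modifications of $\|y\|^2$. All balls are closed. The *target* of $g$ on an affine subspace $E$ is

$$S_E(g,\tau)=\{y\in E:\ g(y)\le\min\nolimits_Eg+\tau\}.$$

Given a run and a target, a *hit* is a query in the target. We write $T$ for the number of queries up to and including the first hit, or for the total number if there is no hit.

A *patch of radius $R$* is a convex function with Lipschitz gradient that equals $\|y\|^2$ outside $B(0,R)$. It has *level $\tau$* on a linear subspace $V$ if $S_V(g,\tau)\subset B(0,R)$. The rescaling $\rho^2g(y/\rho)$ multiplies the radius by $\rho$ and the level by $\rho^2$, and preserves the smoothness constant. On $B(0,R)$ we have

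$$\bigl|g(y)-\|y\|^2\bigr|\le R^2,\qquad\|\nabla g(y)\|\le2R.\tag{1}$$

Indeed, $g$ is at most its boundary value $R^2$ and at least its tangent plane at the nearest boundary point. Each directional derivative is at most its value where the corresponding ray leaves the ball.

Suppose a convex function equals $\|y-o\|^2+\text{const}$ on a neighbourhood of $B(z,R)$. To *insert* $g$ at $z$ means to add $g(y-z)-\|y-z\|^2$. Near the ball the result is $g(y-z)$ plus an affine function, and elsewhere nothing changes. So the result is convex, and its smoothness constant is at most the larger of the two constants.

Suppose also that $z-o\perp V$ and that $g$ has level $\tau$ on $V$. Then the affine function is constant on $z+V$. By convexity, the new target on $z+V$ is $z+S_V(g,\tau)$.

Fix a $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. There is an absolute constant $0<\beta\le1/16$ such that, for every unit vector $u$, the Hessian of

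$$g_u(y)=\|y\|^2-2\beta\langle u,y\rangle\chi(\|y\|)$$

has eigenvalues in $[1,3]$. This patch of radius $1$ equals $\|y-\beta u\|^2-\beta^2$ on $B(0,1/2)$.

**Lemma 3.1.** *Let $V$ be a line through $0$, let $K\ge1$ be an integer, and let $0<\tau\le\frac12(\beta/2)^{2K}$. There is a random $3$-smooth patch of radius $1$ and level $\tau$ on $V$ for which every algorithm satisfies*

$$\Pr(\mathrm{hit})\le2\,\mathbb ET/K.$$

*Proof.* Let the unit vector $u$ span $V$, and let $b_1,\dots,b_K$ be independent uniform signs. Put

$$\rho_t=(\beta/2)^t,\qquad o_0=0,\qquad o_{t+1}=o_t+b_{t+1}\beta\rho_tu,\qquad B_t=B(o_t,\rho_t).$$

Start from $\|y\|^2$. For $t=0,\dots,K-1$, insert at $o_t$ the patch $g_{b_{t+1}u}$ rescaled to radius $\rho_t$. After this step the function is $\|y-o_{t+1}\|^2+\text{const}$ near $B_{t+1}$, so the next insertion is possible. The final target lies in $B_K$.

At a query $y$, reveal $b_{t+1}$ for every $t<K$ with $y\in B_t$. The revealed signs determine the germ at $y$ and whether $y$ is a hit. The two possible balls $B_{t+1}$ are disjoint. Hence each newly revealed sign is followed by another, at the same query, with conditional probability at most $1/2$.

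A query therefore reveals at most two new signs in conditional expectation. A hit requires all $K$ signs, so $K\Pr(\mathrm{hit})\le2\,\mathbb ET$. □

## 4 Selection of the Half

We now move the minimizers to a chosen side of a hyperplane. On the hyperplane itself, the change will be visible only near the points where the function is smallest. We use the smoothed maximum

$$M_\delta(s,t)=\begin{cases}\max\{s,t\},&|s-t|\ge\delta,\\[2pt]\frac{s+t}2+\frac{(s-t)^2}{4\delta}+\frac\delta4,&|s-t|\le\delta.\end{cases}$$

It is convex, is nondecreasing in both arguments, and lies between $\max\{s,t\}$ and $\max\{s,t\}+\delta/4$. Its gradient is a probability vector.

**Lemma 4.1.** *Let $G$ be an $L$-smooth patch with $\|\nabla G\|\le8r$ on $B(0,2r)$. Let $y^*$ and a unit vector $u$ lie in a subspace $V$, with $\|y^*\|\le3r/2$. For $0<\tau\le r^2$ and $0<\theta\le1$ put*

$$\delta=\frac{\theta\tau}{128},\qquad A(y)=G(y^*)+\frac\tau2-\theta r\langle u,y-y^*\rangle,\qquad G'=M_\delta(G,A).$$

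*Suppose $G>A+\delta$ outside $B(0,2r)$. Then $G'$ is convex and $(L+41r^2/\delta)$-smooth, and every $y\in S_V(G',\delta)$ satisfies*

$$G(y)<G(y^*)+\frac\tau2,\qquad\langle u,y-y^*\rangle>\frac\tau{64r}.$$

*Proof.* Convexity follows from the properties of $M_\delta$. Almost everywhere, the Hessian of $G'$ has norm at most $L$, plus $\|\nabla G-\nabla A\|^2/(2\delta)$ on the set $|G-A|\le\delta$. On that set $\|\nabla G-\nabla A\|\le9r$, which gives the smoothness constant.

At $y'=y^*+\frac\tau{32r}u$ we have

$$G(y')\le G(y^*)+\tau/4\le A(y')=G(y^*)+\tau/2-4\delta.$$

Thus every $y\in S_V(G',\delta)$ satisfies

$$\max\{G(y),A(y)\}\le G'(y')+\delta<G(y^*)+\tau/2-2\delta.$$

Both inequalities follow. □

**Lemma 4.2.** *Let $0<\sigma\le1/6$. Let an $L$-smooth function $G$ be obtained from $\|y\|^2$ by inserting patches in finitely many disjoint balls of the form $B(z,\sigma\|z\|)$. Let $u\in V$ be a unit vector and put*

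$$H=\{y\in V:\langle u,y\rangle=r\},\qquad0<\tau\le\sigma r^2,\qquad\delta=\sigma\tau/128.$$

*There is an $(L+41r^2/\delta)$-smooth patch $G'$ with the following properties.*

1. *$G'=G$ near every point with $\|y\|\ge(1+3\sigma)r$, and near every point of $H\setminus S_H(G,\tau)$.*
2. *Every $y\in S_V(G',\delta)$ satisfies $\|y\|<(1+3\sigma)r$ and $\langle u,y\rangle>r+\tau/(64r)$.*
3. *$\|\nabla G'\|\le8r$ on $B(0,2r)$.*

*Proof.* By (1), $|G(y)-\|y\|^2|\le\sigma\|y\|^2$ and $\|\nabla G(y)\|\le4\|y\|$ everywhere. Let $y^*$ minimize $G$ on $H$. Then $G(y^*)\le G(ru)\le(1+\sigma)r^2$, so $\|y^*\|\le3r/2$.

Use Lemma 4.1 with $\theta=\sigma$. Since $(1-2\sigma)(1+3\sigma)\ge1$, for $\|y\|\ge(1+3\sigma)r$ we have

$$G(y)\ge(1-2\sigma)\|y\|^2+\sigma r\|y\|\ge(1+3\sigma)r^2+\sigma r\|y\|>\max\{A(y)+\delta,\ G(y^*)+\tau\}.$$

This verifies the hypothesis of Lemma 4.1 and gives the first half of property 1. With the conclusion of that lemma, it also gives property 2.

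On $H$ we have $A=G(y^*)+\tau/2$, so $G>A+\delta$ on $H\setminus S_H(G,\tau)$. Finally, $\nabla G'$ is a convex combination of $\nabla G$ and $-\sigma ru$. □

The next lemma shows that a method must actually query the target, whatever its output rule.

**Lemma 4.3.** *Let $g$ be an $L$-smooth patch with $\|\nabla g\|\le8r$ on $B(0,2r)$. Suppose $0<\tau\le r^2$ and $S=S_{\mathbb R^n}(g,\tau)\subset B(0,3r/2)$. Put $\delta=\tau^2/(2048r^2)$. There are $(L+41r^2/\delta)$-smooth patches $g^+,g^-$ that equal $g$ near every point outside $S$, and whose targets $S_{\mathbb R^n}(g^\pm,\delta)$ are disjoint subsets of $S$.*

*Proof.* Use Lemma 4.1 with a global minimizer $y^*$, with $\theta=\tau/(16r^2)$, and with two opposite vectors $u$. The convex function $g-A$ is negative at $y^*$. On the boundary of $S$ it is at least $\tau/2-3\tau/16>\delta$, so it exceeds $\delta$ outside $S$ as well. Lemma 4.1 places the two targets inside $S$, on opposite sides of a hyperplane through $y^*$. □

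## 5 Halving Cube Method

We first single out one sequence of halves. Assume $\eta\le1/10$, so that $1/2\le q\le3/5$. Put $p=q/(1+q)$ and $h=1/2-p\in[1/8,1/6]$. The intervals

$$I_k=p+(-q)^k([0,1]-p)$$

satisfy $I_0=[0,1]$ and $I_1=[0,q]$. By similarity, $I_{k+1}$ is one of the two halves of $I_k$. We call it the *default* half.

Change variables to $y_i=q^{i/n}(x_i-p)/h$. The scale factors lie in $[3,8]$, and the image of $Q$ contains $B(0,1)$. For $j=kn+i$ put $u_j=(-1)^ke_i$ and $r_j=q^{j/n}$. As long as all choices have been default, cut $j$ is the hyperplane $\langle u_j,y\rangle=r_j$, and

$$\begin{aligned}\langle u_j,y\rangle&\le(1+8\eta)r_j&&\text{on the default half},\\ \langle u_j,y\rangle&\ge(1-8\eta)r_j&&\text{on the other half}.\end{aligned}\tag{2}$$

Put $\sigma=1/(12n)$. Since $(1+3\sigma)^2\le e^{1/(2n)}\le q^{-1/n}$,

$$(1+3\sigma)r_{j+1}\le(1-2\sigma)r_j.\tag{3}$$

A *default call* is the top call, or a call opened by a default call that has so far made only default choices. It works in an affine subspace $z+V$, where $V$ is spanned by its free axes and $z\perp V$. When discussing this call we move the origin to $z$, which does not affect (2). Its subcall at cut $j$ then works in $H_j=\{y\in V:\langle u_j,y\rangle=r_j\}$, with origin $r_ju_j$.

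Fix integers $N\ge K\ge10\log n$. Each default call with at least two free coordinates gets a *window* of cuts.

- If the call was opened at cut $j_0$ and has $m<n$ free coordinates, its window consists of its $J_m=mK$ cuts with numbers in $(j_0+nK,\ j_0+2nK]$.
- For the top call we put $j_0=0$ and take the $J_n=nN$ cuts in $(nK,\ nK+nN]$.

The calls opened at window cuts form a tree. Every cut $j$ of this tree that descends from the top cut $j_1$ satisfies $2^{-2nK}r_{j_1}\le r_j\le r_{j_1}$. Put

$$\alpha_1=\tfrac12\sigma^2(\beta/2)^{2K}2^{-4nK},\qquad\alpha_m=(\sigma/128)^{m-1}\alpha_1,\qquad\alpha=\alpha_n\ge2^{-CnK}.$$

From now on assume $\eta\le\alpha/512$.

To each call of the tree we assign a random patch $g$ of radius $\sigma r_{j_0}$ and level $\alpha_mr_{j_1}^2$ on $V$. For $m=1$ take the rescaled patch of Lemma 3.1. For $m\ge2$ proceed in two steps.

1. For each window cut $j$, draw the patch $g_j$ of its subcall independently and insert it into $\|y\|^2$ at $r_ju_j$. The balls are disjoint by (3). Call the result $G$.
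2. Choose $j^*$ uniformly and independently from the window. Apply Lemma 4.2 to $H_{j^*}$, with $\tau$ equal to the level of $g_{j^*}$, and put $g=G'$. For the top call, $j_1$ means $j^*$.

The choice of $\alpha_1$ ensures $\tau\le\sigma r_{j^*}^2$. The radius is as required because $2q^K\le\sigma$. Each use of Lemma 4.2 adds at most $41/\alpha$ to the smoothness constant, so all these patches are $(3+41n/\alpha)$-smooth.

Define $W_1=K/2$ and $\zeta_1=0$, and for $m\ge2$ put

$$W_m=J_mW_{m-1}/4,\qquad\zeta_m=\zeta_{m-1}+1/J_m.$$

**Lemma 5.1.** *Consider a call of the tree with $m$ free coordinates. Every randomized strategy for this call, run on its random patch $g$, satisfies*

$$\Pr(\mathrm{hit})\le\zeta_m+(\mathbb ET/W_m)^{1/3}.$$

*Proof.* For $m=1$ use Lemma 3.1 and $\min\{1,t\}\le t^{1/3}$.

Let $m\ge2$ and $J=J_m$. Compare the true run on $g$ with the *reference run* on $G$, using the same random bits. The reference run is independent of $j^*$.

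Say that cut $j$ is *reached* if the reference run opens it after default choices only. For a window cut $j$, let $S_j\subset H_j$ be the translated target of $g_j$. It is also the target of $G$ on $H_j$. Let $E_j$ be the event that $j$ is reached and its subcall queries $S_j$. Let $T_j$ count the queries of that subcall up to and including its first hit of $S_j$, with $T_j=0$ if $j$ is not reached.

Queries on the default hyperplanes before $H_j$ have norm at least $r_{j-1}$. By (3), their answers do not depend on $g_j$. Treating the other patches as random bits, we may therefore regard subcall $j$ as a strategy for $g_j$. By induction,

$$\Pr(E_j)\le\zeta_{m-1}+a_j^{1/3},\qquad a_j=\mathbb ET_j/W_{m-1}.\tag{4}$$

By Lemma 4.2 and (3), $g$ and $G$ have the same germs on $H_j$ for $j<j^*$, and on $H_{j^*}\setminus S_{j^*}$. None of these hyperplanes meets the target of $g$. So the two runs agree until the first of three events: a non-default choice, a query in $S_{j^*}$, or the choice at cut $j^*$. The action taken at that moment is also the same in both runs. Hence $T\ge\sum_{j\le j^*}T_j$, and

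$$\mathbb ET\ge W_{m-1}\sum_jt_ja_j,\qquad t_j=\Pr(j^*\ge j).\tag{5}$$

Two kinds of choice exclude a hit.

- Suppose the first non-default choice is made at $j<j^*$. By (2) and (3), all later queries have norm at least $(1-2\sigma)r_j\ge(1+3\sigma)r_{j^*}$, so they miss the target.
- Suppose the choices up to and including $j^*$ are default. Then all later queries satisfy $\langle u_{j^*},y\rangle\le(1+8\eta)r_{j^*}$. They miss the target because $\tau/(64r_{j^*})\ge\alpha r_{j^*}/64\ge8\eta r_{j^*}$.

Thus a hit implies either that $E_{j^*}$ occurs, or that the first non-default choice of the reference run is made at $j^*$. The latter has probability at most $1/J$.

The numbers $t_j$ are $1/J,2/J,\dots,1$, so $\sum_jt_j^{-1/2}\le2J$. By (4), Hölder's inequality and (5),

$$\Pr(\mathrm{hit})\le\zeta_m+\frac1J\sum_ja_j^{1/3}\le\zeta_m+\frac{(2J)^{2/3}}J\Bigl(\sum_jt_ja_j\Bigr)^{1/3}\le\zeta_m+\Bigl(\frac{4\,\mathbb ET}{JW_{m-1}}\Bigr)^{1/3}.\qquad\square$$

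**Theorem 5.2.** *There are absolute constants $c,C_0>0$ such that, if $\gamma=\max\{\varepsilon,\mu,\eta\}\le n^{-C_0n}$, then*

$$T^*(n,\varepsilon,\mu,\eta)\ge c^n\log\frac1\varepsilon\,\log^{n-1}\frac1\gamma.$$

*The bound holds even for the germ oracle and for functions whose minimizer is interior to $Q$.*

*Proof.* Apply Lemma 4.3 to the patch $g$ of the top call, with $r=r_{j^*}\ge2^{-K-N}$ and $\tau=\alpha r^2$. This gives $g^\pm$ and $\delta=\alpha^2r^2/2048$. Put

$$f^\pm(x)=\frac{g^\pm(y)+\varrho\|y\|^2}Z,\qquad\varrho=\frac{\alpha^2}{2^{14}},\qquad Z=\frac{Cn}{\alpha^2}.$$

Neither $\varrho$ nor $Z$ is random. For large enough $C$, the functions $f^\pm$ are $1$-smooth, and (1) gives $|f^\pm|\le1$ and $\|\nabla f^\pm\|\le1$ on $Q$. They are $(18\varrho/Z)$-strongly convex.

On $B(0,2r)$ we have $\varrho\|y\|^2\le\delta/2$. So every point within $\delta/(2Z)$ of the minimum value of $f^\pm$ lies in $S_{\mathbb R^n}(g^\pm,\delta)$. These two sets are disjoint and lie in the interior of the cube.

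Consequently there is an absolute constant $C_1\ge1$ with the following property. If

$$\mu,\eta\le2^{-C_1nK},\qquad\varepsilon\le2^{-C_1nK-2N},$$

then $\eta\le\alpha/512$, both functions lie in $\mathcal F_\mu$, and they have no common $\varepsilon$-solution. These conditions hold for

$$K=\left\lfloor\frac{\log(1/\gamma)}{2C_1n}\right\rfloor,\qquad N=\left\lfloor\frac{\log(1/\varepsilon)}4\right\rfloor.$$

For large enough $C_0$ we also have $N\ge K\ge10\log n$.

Choose the sign uniformly at random. Until the target of $g$ is hit, the runs on $f^+$ and $f^-$ coincide and can be simulated with the oracle of $g$. The success probability is therefore at most $\frac12+\frac12\Pr(\mathrm{hit})$, which forces $\Pr(\mathrm{hit})\ge1/3$.

Since $\zeta_n\le(\ln n)/K\le1/6$, Lemma 5.1 gives

$$T^*\ge\frac{W_n}{216}=\frac{n!\,NK^{n-1}}{432\cdot4^{n-1}}.$$

Now use $n!\ge(n/e)^n$. □

## 6 Other Separating Hyperplanes

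One might hope to avoid the bound by moving or rotating the cuts. We therefore consider a general recursive search, in the spirit of Megiddo [10].

A call on a line may query any points of it. A call on an affine subspace $E$ of higher dimension repeats three steps:

1. Choose any hyperplane $H$ of $E$.
2. Run a call on $H$.
3. Choose one closed side of $H$, in which all later queries of this call and its subcalls must lie.

The top call works on $\mathbb R^n$. All choices may depend on the whole history, and the output is arbitrary.

**Theorem 6.1.** *Fix $n\ge2$. A deterministic method of this form that finds an $\varepsilon$-solution of every $f\in\mathcal F_0$ needs $\Omega_n(\log^n(1/\varepsilon))$ queries as $\varepsilon\to0$.*

*Proof.* Say that a pair $(m,N)$ has *quality* $\tau\le1/4$ if the following holds. For every deterministic call on an $m$-dimensional subspace $V$, there is a $(1/\tau)$-smooth patch of radius $1$ and level $\tau$ whose target contains none of the first $N$ queries.

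The pair $(m,0)$ has quality $1/4$. By Lemma 3.1 with $2K+1$ signs, the pair $(1,K)$ has quality $2^{-CK}$.

*Claim.* If $(m,N)$ has quality $\tau$ and $(m-1,N')$ has quality $\tau'$, where $N'\ge1$, then $(m,N+N')$ has quality $c\min\{\tau,\ \tau'(N+N')^{-3}\}$.

Put $\xi=1/(4(N+N'+1))$ and $\sigma=\xi/4$. Run the call on $\|y\|^2$ and consider the subcalls that contain its first $N+N'$ queries. By the pigeonhole principle, some interval $(t,t+\xi]\subset(1/2,3/4]$ contains none of the distances from $0$ to their hyperplanes. If all these distances exceed $t$, the patch $\|y\|^2$ suffices.

Otherwise let $H=\{y\in V:\langle u,y\rangle=d\}$ be the first of these hyperplanes with distance $d\le t$. All earlier queries lie outside $B(0,t+\xi)$. All modifications and targets below lie inside this ball, so the run is unchanged until $H$ is opened.

If $d\ge\beta/8$, keep the function and put $o=0$. Otherwise replace it by $g_{-u}$ rescaled to radius $1/2$, and put $o=-\beta u/2$. In both cases $r=\operatorname{dist}(o,H)\in[\beta/8,3/4]$, and the function is $\|y-o\|^2+\text{const}$ on $B(o,r+\xi)\subset B(0,t+\xi)$.

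At $o+ru$ insert a patch of radius $\sigma r$ that defeats the first $N'$ queries of the subcall on $H$. Its level is $\tau'\sigma^2r^2$. There are three cases.

- *The subcall makes at least $N'$ queries.* Insert at $o$ a patch of radius $r/2$ that defeats the first $N$ queries after this subcall. It does not meet $H$ or the previous patch, and its level is $\tau r^2/4$.
- *The subcall makes fewer queries, and the call then stops or discards the side containing $o$.* All queries are at distance at least $r$ from $o$. The present function suffices, with level $r^2/8$.
- *The subcall makes fewer queries, and the call keeps the side containing $o$.* Apply Lemma 4.2 with origin $o$. The change fits in $B(o,r+\xi)$ and is invisible to the queries made so far. The new target lies strictly on the discarded side. Its level is $\sigma^3\tau'r^2/128$, and the smoothness constant is at most $C/(\sigma^3\tau')$.

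This proves the claim.

Apply the claim $K$ times with $N'=K^{m-1}$, for each $m=2,\dots,n$. It follows that $(n,K^n)$ has quality $\tau=2^{-O_n(K)}$.

Apply Lemma 4.3 with $r=1$ to the resulting patch. Substitute $y_i=4x_i-2$ and divide by a fixed number of size $O_n(\tau^{-2})$. We obtain two functions of $\mathcal F_0$ that give the same answers to the first $K^n$ queries. They have no common $\varepsilon$-solution when $\varepsilon\le2^{-C_nK}$, where $C_n$ depends only on $n$. Taking $K=\lfloor\log(1/\varepsilon)/C_n\rfloor$ completes the proof. □

## 7 Complexity

We return to Algorithm 1 and describe a matching strategy, **StoredCuts**. It keeps an open convex set $P$, initially the interior of $Q$. After a query at $x$ it intersects $P$ with one of the sets

$$U_1(x)=\{w:\langle\nabla f(x),w-x\rangle<-\varepsilon/2\},$$

$$U_2(x)=\{w:\|w-x^+\|<(1-\mu/2)\|w-x\|\}.$$

Here $x^+$ is the projection of $x-\nabla f(x)$ on $Q$. The same variant is used throughout a run. Both sets are convex and exclude $x$.

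A cut of a call on the affine subspace $E$ is *settled* if $P\cap E$ lies in one of its two halves. The strategy follows two rules.

1. If some active call has a settled current cut, take the outermost such call. End its subcalls, keep a half containing $P\cap E$, and pass to its next cut.
2. Otherwise open the next subcall or, on a segment, query the midpoint of its intersection with $P$.

The strategy stops when $P$ is empty or its query budget is spent, and it returns the best queried point.

The box of each active call always contains $P\cap E$. The hyperplane of an unsettled cut meets $P$, by convexity. A nonempty set $P\cap E$ is open in $E$, so it cannot fit in arbitrarily small boxes. Hence only finitely many steps separate consecutive queries.

**Lemma 7.1.** *Consider consecutive queries at pairwise distances at least $d$, before each of which $\operatorname{diam}P\le D$, where $d\le D$. Their number is at most $n(R+n)^n$, where $R=1+\lceil3\log(2\sqrt nD/d)\rceil$.*

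*Proof.* Label a cut with side $q^k$ as *large* if $q^k>2D$, as *small* if $q^k<d/\sqrt n$, and by $k$ otherwise. There are at most $R+2$ labels.

In one call, at most one large cut per coordinate is active during these queries. Indeed, an active cut is unsettled, so the new endpoint it creates lies in the projection of $P\cap E$ on that axis. From then on, $P\cap E$ stays within $D$ of that end of the current side. Later cuts of this side are therefore settled at once while it is longer than $2D$.

Record for each query the coordinates and labels of its $n-1$ active cuts. The labels are monotone along the chain of calls, so there are at most $n!\binom{R+n}{n-1}\le n(R+n)^{n-1}$ records.

A record determines the calls up to its first small label. A call whose current cut is small has a box of diameter less than $d$, so such a record belongs to at most one query. Any other record determines one segment. Each query halves the intersection of this segment with $P$, so it carries at most $\log(D/d)+2\le R$ queries. □

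With overlap, an unsettled cut passes well inside $P\cap E$. This lets us charge the queries to the loss of volume.

**Lemma 7.2.** *Let $\eta>0$ and $\Lambda=\log(1/\eta)$. Consider the queries made so far in a call with $m$ free coordinates. Suppose the $m$-volume of $P\cap E$ decreases by the factor $2^\Delta$ from just before the first of them to just before the last. Then their number is $O_n(\Lambda^{m-1}(\Delta+\Lambda))$.*

*Proof.* For $m=1$ there are at most $\Delta+1$ queries.

Let $m\ge2$ and $X=P\cap E$. Suppose the current cut $H$, of side $\ell$, is unsettled. Let $w$ be the width of $X$ across $H$, and let $\Sigma$ be the supremum of the volumes of its sections parallel to $H$. Then

$$2\eta\ell\le w\le\ell,\qquad w\Sigma/m\le|X|\le w\Sigma,\qquad\eta^{m-1}\Sigma\le|X\cap H|\le\Sigma.\tag{6}$$

The lower bound on $|X|$ comes from the two cones over a section. For the lower bound on $|X\cap H|$, contract a section into $H$ towards a point of $X$ that lies at least $\eta\ell$ beyond $H$. The ratio of this contraction is at least $\eta$.

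Suppose the queries span $J$ cuts, and take $X,\ell,\Sigma$ at the first query. At the last query the same side has length at most $\ell q^{(J-1)/m-1}$, so the remaining volume is at most $\Sigma\ell q^{(J-1)/m-1}$. By (6) and $q\le3/4$, we get $J=O_n(\Delta+\Lambda)$.

For each cut with queries, let $\Delta_j$ be the decrease of $\log|P\cap E|$ from just before its first query to just before its last. Then $\sum_j\Delta_j\le\Delta$. The cut is unsettled at both moments, so by (6) the quantity $\log|P\cap H|$ decreases by at most $\Delta_j+O_n(\Lambda)$.

By induction, the total number of queries is $O_n(\Lambda^{m-2}(\Delta+J\Lambda))$, which proves the lemma. □

**Theorem 7.3.** *Let $\gamma=\max\{\varepsilon,\mu,\eta\}$. The strategy* **StoredCuts** *finds an $\varepsilon$-solution of every $f\in\mathcal F_\mu$ in*

$$O_n\!\left(\log\frac1\varepsilon\,\log^{n-1}\frac1\gamma\right)$$

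*queries. If $\eta=0$ and $\gamma\le2^{-n}$, the constant is at most $C^n$. If $\gamma\in\{\varepsilon,\eta\}$, the bound holds for all convex $1$-Lipschitz functions, with subgradients in place of gradients.*

*Proof.* It suffices to bound the number of queries made while none of them is an $\varepsilon$-solution. Let $x^*$ be a minimizer on $Q$.

If $\gamma\in\{\varepsilon,\eta\}$, use $U_1$. By convexity, $P$ retains every interior point $w$ of $Q$ with $f(w)\le f(x^*)+\varepsilon/2$. Hence $|P|\ge(\varepsilon/(2\sqrt n))^n$. Distinct queries are at distance at least $\varepsilon/2$.

- For $\gamma=\varepsilon$, apply Lemma 7.1 with $D=\sqrt n$ and $d=\varepsilon/2$. It gives $(C(n+\log(1/\varepsilon)))^n$ queries.
- For $\gamma=\eta$, apply Lemma 7.2 to the top call, with $\Delta\le n\log(2\sqrt n/\varepsilon)$.

Otherwise $\gamma=\mu$, and we use $U_2$. The standard contraction $\|x^+-x^*\|\le(1-\mu)\|x-x^*\|$ gives $x^*\in U_2(x)$. So $P$ is nonempty and its closure contains $x^*$. Before a query that is not an $\varepsilon$-solution, we therefore have $\operatorname{diam}P>\varepsilon$.

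Put $b=\|x-x^+\|$. By the triangle inequality, $b/2<\|w-x\|<2b/\mu$ for all $w\in U_2(x)$. Hence each later query is at distance at least $\frac\mu8\operatorname{diam}P$ from $x$, where $P$ is taken just before that later query.

Group the queries according to the interval $(\mu^{k+1}\sqrt n,\ \mu^k\sqrt n]$ that contains $\operatorname{diam}P$. There are at most $1+\log(\sqrt n/\varepsilon)/\log(1/\mu)$ groups. Lemma 7.1 with $D/d=8/\mu^2$ bounds each group by $(C(n+\log(1/\mu)))^n$. □

Theorems 5.2 and 7.3 together give the order stated in the introduction. For $\eta=1/4$ and fixed $n$ the cost is $O_n(\log(1/\varepsilon))$. This is the optimal order for any first-order method on convex Lipschitz functions [6].

## 8 The Dual Problems

The hard functions are themselves dual functions. Let $\phi\in\mathcal F_\mu$ with $\mu>0$, and let $\phi^*$ be its convex conjugate. Then

$$\phi(\lambda)=-\min_v\{\phi^*(v)-\langle\lambda,v\rangle\}.$$

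This is the dual function, with the sign convention of [1], of minimizing the smooth $1$-strongly convex function $\phi^*$ under the $n$ linear constraints $-v_i\le0$. The minimizer of the Lagrangian is $\nabla\phi(\lambda)$. Theorem 5.2 therefore applies even if every Lagrangian is minimized exactly.

The third logarithm in [1, Theorem 8.2] arises because each inner problem is solved afresh by a linearly convergent method. We model this by a *priced oracle*. The strategy names a tolerance $\Delta\in(0,1/2]$, pays $\log(1/\Delta)$, and receives the value and the gradient with errors at most $\Delta$.

**Theorem 8.1.** *Fix $n\ge2$ and let $\varepsilon\to0$. With the priced oracle and $\eta=0$, the least worst-case cost of a strategy on $\mathcal F_0$ is $\Theta_n(\log^{n+1}(1/\varepsilon))$. With $\eta=1/4$, cost $O_n(\log^2(1/\varepsilon))$ suffices.*

*Proof.* Given $f\in\mathcal F_0$, run the strategy on $\sqrt\varepsilon f$. Answer queries with $\Delta\ge\sqrt\varepsilon$ by zeros, without consulting $f$, and answer the others exactly. This yields a $\sqrt\varepsilon$-solution for $f$. By Theorem 5.2, the worst case requires $\Omega_n(\log^n(1/\varepsilon))$ queries of the second kind. Each costs at least $\frac12\log(1/\varepsilon)$.

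For the upper bounds, run **StoredCuts** with $U_1$, accuracy $\varepsilon/2$ and tolerance $\varepsilon/(8\sqrt n)$. Until an $(\varepsilon/2)$-solution is queried, $P$ retains all interior points within $\varepsilon/8$ of the minimum value. The queries also stay $\varepsilon/8$ apart. So Lemmas 7.1 and 7.2 apply as before. The point with the smallest reported value is an $\varepsilon$-solution, and each query costs $O_n(\log(1/\varepsilon))$. □

This theorem concerns the priced oracle only. It does not cover methods that use the primal oracle directly or carry inner iterates from one query to the next; see [11] for work on avoiding accurate inner solutions.

## 9 Conclusion

The worst-case order $\log^2(1/\varepsilon)$ of the Halving Square Method cannot be improved by any stop condition, by stored gradients or by randomized strategies. In dimension $n$ and at high accuracy, the same is true of $\log^n(1/\varepsilon)$. Before discarding an exact half, the method must exclude a thin cap of minimizers beyond the cut, and this forces a full search one dimension lower.

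In fixed dimension, a fixed overlap or a bounded condition number removes the extra logarithms when the cuts are stored. The hard functions are ill-conditioned, so our bounds do not contradict the good experimental behaviour of **CurGrad** in [1].

Two questions remain open here. Theorem 6.1 does not cover randomly placed hyperplanes, and for $\eta>0$ we have not determined how the optimal constant depends on $n$.
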